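# On the Convergence and Degeneracy of the Regularized Alternating Least Squares Algorithm for Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized alternating least squares (RALS) algorithm is known to converge when its factor matrices are bounded. We prove a dichotomy that needs no boundedness assumption. For every tensor of order three or four and every starting point, either RALS converges to a critical point, or the largest rank-one term among the first $n$ iterates grows faster than $n^{\varepsilon}$. The exponent $\varepsilon>0$ is explicit and depends only on the size of the problem. In particular, RALS converges if and only if its rank-one terms are bounded. The regularization parameter may decrease slowly to zero. We also construct slowly diverging sequences, which show that no exponent independent of the size is possible.

**Key words.** alternating least squares, Kurdyka–Łojasiewicz inequality, diverging components, tensor approximation

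**AMS subject classifications.** 15A69, 65K05, 90C26

## 1. Introduction

Let $\mathcal T\in\mathbb R^{I\times J\times K}$ and let $r$ be a positive integer. The canonical polyadic approximation problem is to

$$\text{minimize}\quad \frac12\Big\|\mathcal T-\sum_{s=1}^r \mathbf a_s\circ\mathbf b_s\circ\mathbf c_s\Big\|_F^2\quad\text{over }\mathbf a_s\in\mathbb R^I,\ \mathbf b_s\in\mathbb R^J,\ \mathbf c_s\in\mathbb R^K. \tag{1.1}$$

The sublevel sets of this function can be unbounded for two reasons. The first is degeneracy: rank-one terms may grow while nearly cancelling each other, as they must along minimizing sequences when the infimum is not attained [6, 11]. The second is scaling: the factors $(t\mathbf a_s,t^{-1}\mathbf b_s,\mathbf c_s)$ give the same term for all $t\neq0$.

The alternating least squares (ALS) algorithm minimizes (1.1) over one factor matrix at a time. Uschmajew [17] proved its convergence for $r=1$, using a bound on the factors due to Mohlenkamp [14]. For larger $r$, convergence is known under spectral conditions on the partial Hessians [17, 21]. The RALS algorithm [15] adds a proximal term to each subproblem, and Li, Kindermann and Navasca [12] showed that its limit points are critical.

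The work closest to ours is that of Wang, Navasca and Kindermann [18]. They proved that, for a static regularization parameter, every *bounded* RALS sequence converges to a critical point. The general theory based on the Kurdyka–Łojasiewicz inequality [1, 3, 4, 19] likewise needs a bounded sequence, or at least a limit point. Assumptions of this kind have been avoided by changing the problem or the method, through a Tikhonov term [17], orthonormal factors [9], or balancing terms [20]. These results leave open whether RALS itself can escape to infinity through scaling alone, and how slowly it can escape. One cannot simply normalize the iterates, since the proximal terms are not scale invariant.

In this paper we answer both questions. Let $N=r(I+J+K)$ and $\varepsilon=(6\cdot15^N)^{-5}$. We show in Theorem 4.5 that every RALS sequence either converges to a critical point or satisfies

$$n^{-\varepsilon}\max_{k\le n}\ \max_s\big\|\mathbf a_s^{(k)}\circ\mathbf b_s^{(k)}\circ\mathbf c_s^{(k)}\big\|_F\longrightarrow\infty .$$

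Thus degeneracy at a polynomial rate is the only way in which RALS can fail to converge. No genericity or rank condition is imposed. The theorem also covers fourth-order tensors, linear measurements of $\mathcal T$, and parameters such as $\lambda_n=1/\log(n+2)$. Parameters decreasing to zero were studied only numerically in [18].

The exponent is small, and this is to some extent unavoidable. Theorem 5.1 shows that no positive exponent works for (1.1) in all sizes. With linear measurements, the exponent must be exponentially small in $N$.

Section 2 fixes the notation. Section 3 contains two estimates that control the scaling. The dichotomy is proved in Section 4, the examples are constructed in Section 5, and Section 6 lists open problems. Appendix A treats orders up to six and nonnegative factors.

## 2. The RALS algorithm for tensor approximation

Let $\mathcal T\in\mathbb R^{I_1\times\cdots\times I_d}$ with $d\ge3$. We view $\mathbf x=(\mathbf A_1,\dots,\mathbf A_d)$, where $\mathbf A_j\in\mathbb R^{I_j\times r}$ has columns $\mathbf a_{js}$, as a vector in $\mathbb R^N$ with $N=r(I_1+\dots+I_d)$. Unmarked norms are Euclidean. Put

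$$\mathcal U_s(\mathbf x)=\mathbf a_{1s}\circ\cdots\circ\mathbf a_{ds},\qquad \sigma(\mathbf x)=\max_s\|\mathcal U_s(\mathbf x)\|,\qquad \|\mathbf x\|_{\max}=\max_{j,s}\|\mathbf a_{js}\|.$$

For a linear map $P$ from the tensor space to a Euclidean space, define

$$R(\mathbf x)=P\Big(\mathcal T-\sum_s\mathcal U_s(\mathbf x)\Big),\qquad f(\mathbf x)=\tfrac12\|R(\mathbf x)\|^2 .$$

Problem (1.1) is the case $d=3$, $P=\mathrm{id}$. Other choices of $P$ give tensor completion and regression. The gradient $\nabla_{js}f$ with respect to $\mathbf a_{js}$ is given by

$$\langle\nabla_{js}f(\mathbf x),\mathbf v\rangle=-\langle R(\mathbf x),P(\mathbf a_{1s}\circ\cdots\circ\mathbf v\circ\cdots\circ\mathbf a_{ds})\rangle, \tag{2.1}$$

with $\mathbf v$ in position $j$.

Given $\mathbf x^{(0)}$ and parameters $\lambda_n>0$, RALS computes, for $j=1,\dots,d$ in turn,

$$\mathbf A_j^{(n+1)}=\arg\min_{\mathbf A}\ f(\mathbf A_1^{(n+1)},\dots,\mathbf A_{j-1}^{(n+1)},\mathbf A,\mathbf A_{j+1}^{(n)},\dots,\mathbf A_d^{(n)})+\frac{\lambda_n}2\|\mathbf A-\mathbf A_j^{(n)}\|^2 .$$

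Let $\mathbf x^{(n,j)}$ be the point reached after $j$ of these updates, so that $\mathbf x^{(n,0)}=\mathbf x^{(n)}$ and $\mathbf x^{(n,d)}=\mathbf x^{(n+1)}$. The optimality conditions are

$$\nabla_{js}f(\mathbf x^{(n,j)})+\lambda_n(\mathbf a_{js}^{(n+1)}-\mathbf a_{js}^{(n)})=0. \tag{2.2}$$

Since $R$ is affine in each block, expanding $f$ at $\mathbf x^{(n,j)}$ and using (2.2) gives

$$\Delta_n:=f(\mathbf x^{(n)})-f(\mathbf x^{(n+1)})=\lambda_n\|\mathbf x^{(n+1)}-\mathbf x^{(n)}\|^2+\frac12\sum_{j=1}^d\|R(\mathbf x^{(n,j)})-R(\mathbf x^{(n,j-1)})\|^2. \tag{2.3}$$

No update increases $f$. Hence all the residuals $R(\mathbf x^{(n,j)})$ are bounded, and $f(\mathbf x^{(n)})$ decreases to a limit $\underline f$. We write

$$e_n=f(\mathbf x^{(n)})-\underline f,\qquad E_n=e_{n-1}-e_{n+1}=\Delta_{n-1}+\Delta_n .$$

In Sections 3 and 4, the letter $C$ denotes constants that may depend on the problem and on the RALS sequence. They never depend on iteration indices or on the bounds $w$ and $\Lambda$ introduced below.

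## 3. Scaling of the RALS iterates

We first estimate the gradient at a rescaled copy of $\mathbf x^{(n)}$. The difficulty is that a very short column may undergo a large relative change at almost no cost. However, each partial gradient can be compared with either the preceding or the following update of its block, and one of these comparisons avoids the shortest column.

**Lemma 3.1.** *Let $n\ge1$, $w\ge1$ and $\Lambda\ge2w$. Suppose that*

$$\sigma(\mathbf x^{(n)})\le w,\qquad\|\mathbf x^{(n)}\|_{\max}\le\Lambda,\qquad\lambda_{n-1},\lambda_n\in[1/w,w]. \tag{3.1}$$

*Then there is a point $\mathbf y$ with the same rank-one terms as $\mathbf x^{(n)}$ such that*

$$\|\mathbf y\|_{\max}\le(2w)^{1/d},\qquad\|\nabla f(\mathbf y)\|\le Cw^{3/2}\Lambda^{\kappa}\sqrt{E_n},\qquad \kappa=\max\Big\{1,\frac{d-2}2\Big\}.$$

*Proof.* Put $\mathbf x=\mathbf x^{(n)}$, $\mu=(2w)^{1/d}$ and $D=\sqrt{wE_n}$. If $\mathbf z$ is $\mathbf x^{(n-1,j)}$ or $\mathbf x^{(n,j)}$, then (2.2) and (2.3) give

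$$\|\mathbf z-\mathbf x\|\le D,\qquad\|R(\mathbf z)-R(\mathbf x)\|\le CD,\qquad\|\nabla_{js}f(\mathbf z)\|\le D. \tag{3.2}$$

Fix $s$. Since $\prod_j\|\mathbf a_{js}\|<\mu^d$, there is $\tau\in(0,\mu]$ such that the numbers $\rho_j=\max\{\|\mathbf a_{js}\|,\tau\}$ have product $\mu^d$. They are at most $\Lambda$. Set $\mathbf y_{js}=\mu\mathbf a_{js}/\rho_j$. Doing this for every $s$ preserves the rank-one terms and gives $\|\mathbf y\|_{\max}\le\mu$. By (2.1),

$$\nabla_{js}f(\mathbf y)=(\rho_j/\mu)\nabla_{js}f(\mathbf x).$$

It therefore suffices to show that $\rho_j\|\nabla_{js}f(\mathbf x)\|\le Cw\Lambda^\kappa D$.

Let $\rho_{i_0}$ be the smallest of the $\rho_i$, and let $\rho'=\min_{i\ne i_0}\rho_i$. From $1\le\mu^d\le\rho'^2\Lambda^{d-2}$ we obtain $1/\rho'\le\Lambda^\kappa$. If $D>\rho'$, then (2.1) gives

$$\rho_j\|\nabla_{js}f(\mathbf x)\|\le C\mu^d\le CwD/\rho'\le Cw\Lambda^\kappa D.$$

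Now let $D\le\rho'$. Take $\mathbf z=\mathbf x^{(n,j)}$ if $j\le i_0$, and $\mathbf z=\mathbf x^{(n-1,j)}$ if $j>i_0$. In both cases, every mode $i\neq j$ in which $\mathbf z$ differs from $\mathbf x$ satisfies $i\ne i_0$. Thus $\|\mathbf z_{is}-\mathbf a_{is}\|\le\rho_iD/\rho'$ for all $i\ne j$, and

$$\rho_j\Big\|\bigotimes_{i\ne j}\mathbf z_{is}-\bigotimes_{i\ne j}\mathbf a_{is}\Big\|\le\mu^d\big((1+D/\rho')^{d-1}-1\big)\le CwD/\rho' .$$

Together with (2.1) and (3.2), this yields

$$\rho_j\|\nabla_{js}f(\mathbf x)\|\le\rho_j\|\nabla_{js}f(\mathbf z)\|+C\mu^d\|R(\mathbf z)-R(\mathbf x)\|+CwD/\rho'\le Cw\Lambda^\kappa D.\qquad\square$$

Next we measure the imbalance of the factors by

$$\operatorname{imb}(\mathbf x)=\sum_{s=1}^r\sum_{j=1}^{d-1}\big|\,\|\mathbf a_{js}\|^2-\|\mathbf a_{j+1,s}\|^2\big| .$$

Each rank-one term has a factor of norm at most $\sigma(\mathbf x)^{1/d}$, so

$$\|\mathbf x\|_{\max}^2\le\sigma(\mathbf x)^{2/d}+\operatorname{imb}(\mathbf x). \tag{3.3}$$

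The gradient flow is known to conserve the imbalance [7, 16]. RALS does not, but it satisfies the following substitute. Put $\hat\sigma_n=\max_{0\le j\le d}\sigma(\mathbf x^{(n,j)})$.

**Lemma 3.2.** *For every $n$,*

$$|\operatorname{imb}(\mathbf x^{(n+1)})-\operatorname{imb}(\mathbf x^{(n)})|\le C\lambda_n^{-1}(1+\hat\sigma_n)\sqrt{\Delta_n}. \tag{3.4}$$

*If $w\ge1$, $\lambda_n\ge1/w$, and both $\mathbf x^{(n)}$ and $\mathbf x^{(n+1)}$ satisfy $\sigma\le w$ and $\|\cdot\|_{\max}\le\Lambda$, then*

$$|\operatorname{imb}(\mathbf x^{(n+1)})-\operatorname{imb}(\mathbf x^{(n)})|\le Cw^2\big(\sqrt{\Delta_n}+\Lambda^{(d-1)/2}\Delta_n\big). \tag{3.5}$$

*Proof.* Fix $s$, and write $\mathbf a_j$ and $\mathbf a_j^+$ for the old and new columns. Put

$$\delta_j=\|\mathbf a_j^+\|^2-\|\mathbf a_j\|^2,\qquad q_j=\|\mathbf a_j^+-\mathbf a_j\|^2,\qquad R_j=R(\mathbf x^{(n,j)}).$$

For $1\le j<d$, the term $\mathcal U=\mathcal U_s(\mathbf x^{(n,j)})$ has both $\mathbf a_j^+$ and $\mathbf a_{j+1}$ as factors. Pair (2.2) in mode $j$ with $\mathbf a_j^+$, and in mode $j+1$ with $\mathbf a_{j+1}$. This gives

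$$\tfrac12\lambda_n(\delta_j+q_j)=\langle R_j,P\mathcal U\rangle,\qquad\tfrac12\lambda_n(\delta_{j+1}-q_{j+1})=\langle R_{j+1},P\mathcal U\rangle .$$

Subtracting, we get

$$\delta_j-\delta_{j+1}=2\lambda_n^{-1}\langle R_j-R_{j+1},P\mathcal U\rangle-q_j-q_{j+1}. \tag{3.6}$$

Now (3.4) follows from (2.3) and the boundedness of $\Delta_n$.

For (3.5), let $D=\sqrt{w\Delta_n}$, so that $\|\mathbf a_i^+-\mathbf a_i\|\le D$ for all $i$. If $\|\mathbf a_i^+\|\ge2D$ for all $i\le j$, then $\|\mathcal U\|\le2^d\sigma(\mathbf x^{(n)})$. If $\|\mathbf a_i\|\ge2D$ for all $i>j$, then $\|\mathcal U\|\le2^d\sigma(\mathbf x^{(n+1)})$. Otherwise, two factors of $\mathcal U$ are shorter than $2D$. Hence

$$\hat\sigma_n\le2^dw+4D^2\Lambda^{d-2}.$$

By (3.4), the change of the imbalance is at most $Cw^2\sqrt{\Delta_n}+Cw^2\Lambda^{d-2}\Delta_n^{3/2}$. Directly from its definition, it is also at most $C\Lambda D$. The inequality $\min\{a,b+c\}\le b+\sqrt{ac}$ now gives (3.5). $\square$

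## 4. Global convergence of RALS

Since the iterates need not stay in a compact set, we need a gradient inequality on the whole space. We derive it from two known results.

**Proposition 4.1.**

(i) (D'Acunto and Kurdyka [5]) *Let $H$ be a real polynomial of degree $m\ge2$ in $l$ variables, with $H(\mathbf 0)=0$ and $\nabla H(\mathbf 0)=0$. Then $|H|^{\theta}\le C\|\nabla H\|$ near $\mathbf 0$, where $\theta=1-1/(m(3m-3)^{l-1})$.*

(ii) (Kollár [10]) *Let $g_1,\dots,g_N$ be polynomials in $N$ variables of degree at most $\delta$, where $\delta\ge3$. Let $h$ be a polynomial vanishing on their common complex zeros. Then $h^k=\sum_iq_ig_i$ for some $k\le\delta^N$ and polynomials $q_i$ with $\deg(q_ig_i)\le(1+\deg h)\delta^N$.*

Łojasiewicz inequalities with a polynomial weight go back to Hörmander [8]. The following form has explicit exponents and keeps $\theta$ below one.

**Proposition 4.2.** *Let $g$ be a real polynomial on $\mathbb R^N$ of degree at most $m$, where $m\ge4$. Put*

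$$Q=m(3m-3)^N,\qquad\theta=1-1/Q,\qquad p=2Q(m-1)^N .$$

*For each $v\in\mathbb R$ there are $\eta\in(0,1]$ and $C>0$ such that*

$$|g(\mathbf y)-v|^\theta\le C(1+\|\mathbf y\|)^p\|\nabla g(\mathbf y)\|\qquad\text{whenever }|g(\mathbf y)-v|\le\eta .$$

*Proof.* We may assume that $v=0$ and that $g$ is not constant. Put $Y=\sqrt{1+\|\mathbf y\|^2}$ and $B=(m-1)^N$.

The polynomial $H(\mathbf u,z)=z^mg(\mathbf u/z)$ is homogeneous, so it vanishes at its critical points. By Proposition 4.1(i) and compactness, $|H|^\theta\le C\|\nabla H\|$ on the unit sphere of $\mathbb R^{N+1}$. At the point $(\mathbf u,z)=(\mathbf y,1)/Y$ we have

$$H=z^mg,\qquad\nabla_{\mathbf u}H=z^{m-1}\nabla g,\qquad\partial_zH=z^{m-1}(mg-\langle\mathbf y,\nabla g\rangle),$$

where $g$ and $\nabla g$ are evaluated at $\mathbf y$. Since $z^{m\theta}\ge z^m$, it follows that

$$|g|^\theta\le C_1Y\big(|g|+Y\|\nabla g\|\big).$$

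If $|g|\le(2C_1Y)^{-Q}$, the first term on the right is at most $\frac12|g|^\theta$. Hence $|g|^\theta\le2C_1Y^2\|\nabla g\|$, as required.

It remains to treat $|g|>(2C_1Y)^{-Q}$. By Bézout's inequality, the complex critical set of $g$ has at most $B$ irreducible components, and $g$ is constant on each of them. Let $v_i$ be the nonzero complex critical values, and put $h=g\prod_i(g-v_i)$. Then $h$ vanishes on the critical set, and

$$1+\deg h\le1+m(B+1)\le Q.$$

Choose $\eta\le1$ smaller than all $|v_i|/2$. For $|g|\le\eta$ we have $|g|\le C|h|$. Proposition 4.1(ii), applied to the partial derivatives of $g$, gives

$$|g|^B\le|g|^k\le C|h|^k\le CY^{QB}\|\nabla g\| .$$

The lower bound on $|g|$ now yields $|g|^\theta\le1\le CY^{2QB}\|\nabla g\|$. $\square$

We apply this with $g=f$, $m=2d$ and $v=\underline f$. From now on,

$$Q=2d(6d-3)^N .$$

Fix $n_0\ge1$ with $e_{n_0-1}\le\eta$. Proposition 4.2 at the point $\mathbf y$ of Lemma 3.1, together with $p/d+3/2\le p$, gives

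$$e_n^\theta\le Cw^p\Lambda^\kappa\sqrt{E_n} \tag{4.1}$$

whenever $n\ge n_0$ and the hypotheses of Lemma 3.1 hold.

The next lemma is a variant of the usual summation argument [2], with the dependence on the constant made explicit.

**Lemma 4.3.** *Let $n_0\le l\le n$ and $\Gamma\ge1$. Suppose that $e_k^\theta\le\Gamma\sqrt{E_k}$ for all $k$ in a nonempty set $S\subseteq\{l,\dots,n\}$. Then*

$$\sum_{k\in S}\sqrt{\Delta_k}\le4Q\Gamma e_{l-1}^{1/Q},\qquad e_{n+1}\le\Big(\frac{16\Gamma^2}{|S|}\Big)^{Q/(Q-2)} .$$

*Proof.* Let $k\in S$. Since $E_k\le1$ and $\frac12\le\theta<1$, we have $e_{k-1}^\theta\le e_k^\theta+E_k^\theta\le2\Gamma\sqrt{E_k}$. If $E_k>0$, concavity gives

$$e_{k-1}^{1/Q}-e_{k+1}^{1/Q}\ge\frac{E_k}{Qe_{k-1}^\theta}\ge\frac{\sqrt{E_k}}{2Q\Gamma}.$$

The left-hand sides are nonnegative for all $k$, and their sum over $l\le k\le n$ is at most $2e_{l-1}^{1/Q}$. This proves the first bound.

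For the second, assume $e_{n+1}>0$ and put $\gamma=1-2/Q\ge\frac12$. For $k\in S$,

$$e_{k+1}^{-\gamma}-e_{k-1}^{-\gamma}\ge\gamma E_ke_{k-1}^{-2\theta}\ge\frac1{8\Gamma^2}.$$

Summing in the same way gives $2e_{n+1}^{-\gamma}\ge|S|/(8\Gamma^2)$. $\square$

We can now bound the factors by the rank-one terms, for arbitrary positive parameters.

**Proposition 4.4.** *Let $d\in\{3,4\}$ and $w_n=\max_{k\le n}\max\{\sigma(\mathbf x^{(k)}),\lambda_k,1/\lambda_k\}$. Then*

$$\max_{k\le n}\|\mathbf x^{(k)}\|\le Cw_n^{p+2}\qquad\text{for all }n .$$

*Proof.* It suffices to consider $n\ge n_0$. Put $w=w_n$ and $\Lambda=\max\{2w,\max_{k\le n}\|\mathbf x^{(k)}\|_{\max}\}$. Here $\kappa=1$, so (4.1) and Lemma 4.3 give

$$\sum_{k=n_0}^n\sqrt{\Delta_k}\le Cw^p\Lambda .$$

Summing (3.5) and using $\sum_k\Delta_k<\infty$, we obtain

$$\max_{k\le n}\operatorname{imb}(\mathbf x^{(k)})\le C\big(w^{p+2}\Lambda+w^2\Lambda^{3/2}\big).$$

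By (3.3), the same bound holds for $\Lambda^2$ with a larger constant. Hence $\Lambda\le C\max\{w^{p+2},w^4\}=Cw^{p+2}$. $\square$

The following theorem is our main result.

**Theorem 4.5.** *Let $d\in\{3,4\}$, $Q=2d(6d-3)^N$ and $\varepsilon=Q^{-5}$. Let $\mathcal T$, $P$ and $\mathbf x^{(0)}$ be arbitrary, and suppose that $\lambda_n+1/\lambda_n=O(n^\varepsilon)$. Then the RALS sequence satisfies exactly one of the following.*

(i) *It has finite length and converges to a critical point $\mathbf x^*$ of $f$, with $\|\mathbf x^{(n)}-\mathbf x^*\|=O(n^{-1/(3Q)})$.*

(ii) *Its rank-one terms satisfy $n^{-\varepsilon}\max_{k\le n}\sigma(\mathbf x^{(k)})\to\infty$.*

*In particular, the factor matrices converge if and only if the rank-one terms are bounded.*

*Proof.* The two cases exclude each other. Suppose that (ii) fails, so that $w_n\le Cn^\varepsilon$ for infinitely many $n$. Put $\alpha=Q^{-3}$, and call $n$ *good* if

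$$\max_{k\le n}\|\mathbf x^{(k)}\|\le n^\alpha .$$

Since $N\ge3$, we have $p=Q^2/(d\,3^N)\le Q^2/81$, and so $8(p+2)\le Q^2$. Thus $\varepsilon(p+2)<\alpha$. By Proposition 4.4, there are infinitely many good integers.

Let $n$ be good and sufficiently large. Then (3.1) holds at all indices $1,\dots,n$ with $w=n^{4\alpha}$ and $\Lambda=2w$. By (4.1), Lemma 4.3 applies to $S=\{n_0,\dots,n-1\}$ with

$$\Gamma^2=Cn^{8\alpha(p+1)}\le Cn^{1/Q}.$$

It gives

$$e_n\le Cn^{-(Q-1)/(Q-2)}\le Cn^{-1-1/Q}. \tag{4.2}$$

By (2.3) and the Cauchy–Schwarz inequality,

$$\sum_{k=n}^{2n-1}\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|\le\Big(e_n\sum_{k=n}^{2n-1}\lambda_k^{-1}\Big)^{1/2}\le Cn^{(\varepsilon-1/Q)/2}\le Cn^{-1/(3Q)}. \tag{4.3}$$

The constant does not depend on $n$. For large $n$ the right-hand side is smaller than $(2n)^\alpha-n^\alpha$, so $2n$ is good as well.

Consequently there is $n_1$ such that (4.2) and (4.3) hold for all $n=2^in_1$, $i\ge0$. Summing (4.3) over these $n$ proves finite length, convergence to some $\mathbf x^*$, and the stated rate. By monotonicity, (4.2) extends to all large $n$. Hence

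$$\|\nabla_{js}f(\mathbf x^{(n,j)})\|\le\sqrt{\lambda_n\Delta_n}\le\sqrt{\lambda_ne_n}\to0 .$$

Since $\mathbf x^{(n,j)}\to\mathbf x^*$, we conclude that $\nabla f(\mathbf x^*)=0$. $\square$

A bounded sequence cannot satisfy (ii), so the theorem contains the third-order convergence theorem of [18]. When $P=\mathrm{id}$, the sum of the rank-one terms is bounded. A large term in (ii) is then accompanied by another term of comparable size, and the large terms nearly cancel.

Case (ii) concerns a running maximum. For a static parameter, we can also rule out divergence in which large terms appear only at rare iterations.

**Theorem 4.6.** *Let $d\in\{3,4\}$ and $\lambda_n=\lambda$. If the set $\{n:\sigma(\mathbf x^{(n)})\le w\}$ has positive lower density for some $w$, then case (i) of Theorem 4.5 holds.*

*Proof.* Enlarge $w$ so that $\lambda\in[1/w,w]$. Put $L_n=\max\{2w,\max_{k\le n}\|\mathbf x^{(k)}\|\}$ and $h_n=L_n/\sqrt n$. By (2.3),

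$$L_n\le L_l+\sqrt{(n-l)e_l/\lambda}\qquad(l\le n). \tag{4.4}$$

Letting first $n$ and then $l$ tend to infinity shows that $h_n\to0$.

Apply (4.1) and Lemma 4.3 to the indices $k\in[n_0,n-1]$ with $\sigma(\mathbf x^{(k)})\le w$, taking $\Gamma=CL_n$. This gives $e_n\le Ch_n^{2Q/(Q-2)}$ for large $n$. By (4.4),

$$L_{2n}\le L_n\big(1+Ch_n^{2/(Q-2)}\big).$$

Thus $h_{2n}\le\frac34h_n$ for large $n$, and the product $\prod_i\big(1+Ch_{2^i}^{2/(Q-2)}\big)$ converges. So $L_n$ is bounded, and Theorem 4.5 applies. $\square$

For a static parameter, (4.4) holds for every RALS sequence and gives $\sigma(\mathbf x^{(n)})=o(n^{d/2})$. The growth in case (ii) therefore always lies between two powers of $n$.

## 5. Slow divergence of RALS

We now show that the exponent in Theorem 4.5 has to depend on the size of the problem.

**Theorem 5.1.** *Let $d=3$, $\lambda_n=\lambda>0$, and let $k\ge5$ be an integer. In each of the following classes there is a problem with a nonconvergent RALS sequence satisfying $\sigma(\mathbf x^{(n)})=O(n^{9/2^k})$:*

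(i) *problems with $r=1$, an orthogonal projection $P$, and $N\le C_0k$, where $C_0$ is an absolute constant;*

(ii) *problems of the form (1.1).*

The construction encodes the inconsistent equations $t^{2^k}=0$ and $tc=1$. Encoding arithmetic by points and lines is the classical method of von Staudt, also used in Mnëv's universality theorem [13].

*Proof.* Put $\nu=2^k$. In this proof, constants $C$ depend only on $k$ and $\lambda$.

*Step 1: a system of inner products.* We construct vectors $\mathbf p_i,\mathbf q_j\in\mathbb R^2$ and equations $\langle\mathbf p_i,\mathbf q_j\rangle=\tau_e$, indexed by a set $\mathscr E$ of pairs $e=(i,j)$.

Take $\mathbf p_1,\mathbf p_2$ to be the standard basis. The four equations $\langle\mathbf p_i,\mathbf q_j\rangle=\delta_{ij}$, $i,j\le2$, make $\mathbf q_1,\mathbf q_2$ the standard basis too. With one exception, each further vector is *attached* by prescribing its inner products with two linearly independent earlier vectors of the other family. Any constant vector can be attached to the standard basis, and we attach a fresh copy whenever a constant vector is used.

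The exception is a vector $\mathbf p$ introduced with the single equation $\langle\mathbf p,\mathbf q_2\rangle=0$. Write $\mathbf p=(1/u,0)$, with $u$ near $1$. Attach four vectors as follows:

$$\begin{aligned}
\langle\mathbf p,\mathbf q'\rangle&=1,&\langle(0,1),\mathbf q'\rangle&=1,&&\text{so }\mathbf q'=(u,1);\\
\langle\mathbf p',\mathbf q'\rangle&=0,&\langle\mathbf p',(1,0)\rangle&=1,&&\text{so }\mathbf p'=(1,-u);\\
\langle\mathbf p,\mathbf q''\rangle&=1,&\langle\mathbf p',\mathbf q''\rangle&=-1,&&\text{so }\mathbf q''=(u,1+1/u);\\
\langle\mathbf p'',\mathbf q''\rangle&=3,&\langle\mathbf p'',(1,-1)\rangle&=0,&&\text{so }\mathbf p''=(1,1)/u_1 .
\end{aligned}$$

Here $u_1=1+(u-1)^2/(3u)$. Inner products are preserved if we apply an invertible matrix $L$ to the first family in this scheme and $L^{-T}$ to the second. So the scheme can start from any vector $\mathbf v/u$ with constant $\mathbf v\ne0$.

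After $k$ rounds we reach a vector $\mathbf v/u_k$, where $u_k-1$ vanishes to order exactly $\nu$ at $u=1$. We add the *last equation*, which requires its inner product with the constant vector $\mathbf v/\|\mathbf v\|^2$ to be $1$.

Finally, let $*\notin\mathscr E$ be the pair consisting of a fresh constant vector $(1,-1)$ and the first $\mathbf q'$. Its inner product is $u-1$. There are $O(k)$ vectors and equations in all.

*Step 2: the tensor problem.* Let $\mathbf x=(\mathbf a,\mathbf b,\mathbf c)$ consist of the following unknowns, where $e$ ranges over $\mathscr E$:

$$\mathbf a=(\mathbf p_i,\alpha_e,\alpha'_e),\qquad\mathbf b=(\mathbf q_j,\beta_e,\beta'_e),\qquad\mathbf c=(c_0,c_e,c_*).$$

Put $\tau_*=1$, and consider the equations

$$\langle\mathbf p_i,\mathbf q_j\rangle c_e=\tau_e\qquad(e=(i,j)\in\mathscr E\cup\{*\}), \tag{5.1}$$

$$\alpha_e\beta_ec_0=\alpha'_e\beta'_ec_0=\alpha_e\beta'_ec_e=\alpha'_e\beta_ec_e=1\qquad(e\in\mathscr E). \tag{5.2}$$

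Define a finite group $G$ acting orthogonally on the three modes. An element consists of a signed permutation of $\mathbb R^2$, applied to all $\mathbf p_i$ and $\mathbf q_j$, together with independent signs $\xi_i,\zeta_j,\chi_e$. The signs multiply

- $\mathbf p_i$ by $\xi_i$, and $\mathbf q_j$ by $\zeta_j$;
- $c_e$ by $\xi_i\zeta_j$ for $e=(i,j)\in\mathscr E\cup\{*\}$, while $c_0$ is fixed;
- $\alpha_e,\beta_e$ by $\chi_e$, and $\alpha'_e,\beta'_e$ by $\chi_e\xi_i\zeta_j$.

The invariant trilinear forms are spanned by those in (5.1) and (5.2). Indeed, the signed permutations exclude pairing a vector with a scalar in the first two modes, and they allow only the inner product between two vectors. The signs then leave exactly the listed products.

Identify tensors with trilinear forms, and let

$$P=\frac1{|G|}\sum_{g\in G}g\otimes g\otimes g$$

be the orthogonal projection onto the invariant tensors. The listed forms are mutually orthogonal. So there is an invariant tensor $\mathcal T$ for which $-R(\mathbf x)$, in orthonormal coordinates, is the vector $F(\mathbf x)$ of residuals of (5.1) and (5.2), with the former divided by $\sqrt2$. Thus $f=\frac12\|F\|^2$.

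Write $F=(F^\circ,F_\ell,F_*)$, where $F_\ell$ belongs to the last equation and $F_*$ to the pair $*$. Put $t=c_0\langle\mathbf p_i,\mathbf q_j\rangle$ for $(i,j)=*$.

*Step 3: local coordinates.* The following changes of variables preserve $F$ and $t$:

- $(\mathbf a,\mathbf c)\mapsto(\rho\mathbf a,\mathbf c/\rho)$;
- $(\mathbf p_i,\mathbf q_j)\mapsto(L\mathbf p_i,L^{-T}\mathbf q_j)$ for all $i,j$;
- $(\alpha_e,\alpha_e',\beta_e,\beta_e')\mapsto(\rho\alpha_e,\rho\alpha'_e,\beta_e/\rho,\beta'_e/\rho)$ for one $e$.

They also preserve the list $M(\mathbf x)$ of all the forms

$$c_0\langle\mathbf p_i,\mathbf q_j\rangle,\quad\alpha_e\beta_ec_0,\quad\alpha_e\beta'_ec_0,\quad\alpha'_e\beta_ec_0,\quad\alpha_e\beta_ec_e .$$

Disregard $c_*$ for the moment. Let the *base point* be the configuration of Step 1 with $u=1$ and all scalars equal to $1$, and let $\bar M$ be the value of $M$ there. If $M(\mathbf x)$ is near $\bar M$, the above changes bring $\mathbf x$ to a *normal form*, in which $c_0=\alpha_e=1$ and $\mathbf p_1,\mathbf p_2$ are the standard basis. Its entries are continuous functions of $M(\mathbf x)$, so it is near the base point.

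On normal forms near the base point, $(t,F^\circ)$ are analytic coordinates. To see this, note that the four equations (5.2) have Jacobian determinant $\pm2$ with respect to $(\alpha'_e,\beta_e,\beta'_e,c_e)$ at the base point. Each attached vector is then determined by an invertible $2\times2$ system, and the equation for $\mathbf p$ determines its second entry. This system is block triangular and leaves only $u$ free. On its solution curve, $t=u-1$.

In these coordinates,

$$F_\ell=\varphi(t)+\langle\psi(t,F^\circ),F^\circ\rangle, \tag{5.3}$$

where $\varphi,\psi$ are analytic and $\varphi$ vanishes to order exactly $\nu$. Fix $\eta_0>0$ so small that all this holds, with $|t|^\nu\le C\|F\|$, whenever $\|M-\bar M\|\le\eta_0$. Define the closed set

$$\Omega=\{\mathbf x:\ \|M(\mathbf x)-\bar M\|\le\eta_0,\quad f(\mathbf x)\le\delta,\quad f(\mathbf x)\|\mathbf x\|^6\le1\}.$$

This set is nonempty for every $\delta>0$. Indeed, take the configuration of Step 1 with $u=1+t$, with $c_*=1/t$ and all other scalars equal to $1$. Then $f=O(t^{2\nu})$ and $\|\mathbf x\|=O(1/|t|)$ as $t\to0$.

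Below, $o(1)$ refers to $\delta\to0$, uniformly on $\Omega$. On $\Omega$ we have

$$t=o(1),\qquad M-\bar M=o(1),\qquad z:=tc_*/c_0=1+o(1).$$

Hence $t\ne0$ and $f>0$. By (5.2), also $1/|t|\le C|c_*\alpha_e\beta_e|\le C\|\mathbf x\|^3$. Therefore

$$1/\|\mathbf x\|=o(1),\qquad\|F\|\le\sqrt2\,\|\mathbf x\|^{-3}\le C|t|. \tag{5.4}$$

*Step 4: a test direction.* We claim that, for small $\delta$, each $\mathbf x\in\Omega$ admits a direction $V=V_1+V_2+V_3$, with $V_j$ supported in block $j$, such that

$$\|V\|\le2\|\mathbf x\|,\qquad\|F'(\mathbf x)V_j\|\le C,\qquad\langle\nabla f(\mathbf x),V\rangle\ge\nu f(\mathbf x). \tag{5.5}$$

At the normal form, take the tangent vector with $\dot t=t$ and $\dot F^\circ=\nu F^\circ$. By (5.4), it has size $O(|t|)$. Thus each $\dot{\mathbf p}_i$ is a combination of $\mathbf p_1,\mathbf p_2$, each $\dot{\mathbf q}_j$ is a combination of $\mathbf q_1,\mathbf q_2$, and each scalar varies by a multiple of itself, all with coefficients $O(|t|)$.

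Transport this vector back to $\mathbf x$ by the changes of variables in Step 3. The coefficients stay the same, so the transported vector has norm $O(|t|\,\|\mathbf x\|)$. By invariance, each of its blocks changes $t$, $F^\circ$ and $F_\ell$ at rate $O(|t|)$.

Complete it to $V$ by setting

$$\dot c_*=c_*\big(\nu(z-1)/z-1\big)=-(1+o(1))c_* .$$

Since $\dot c_0=0$, this gives $\dot F_*=\nu F_*$, and each block changes $z$ at rate $O(1)$. The first two bounds in (5.5) follow. Finally, (5.3) gives

$$\dot F_\ell=\nu F_\ell+O\big(|t|^{\nu+1}+|t|\,\|F^\circ\|\big)=\nu F_\ell+o(\|F\|).$$

So $\langle\nabla f,V\rangle=(2\nu+o(1))f$, which proves the claim. In particular, $\Omega$ contains no critical point.

*Step 5: the iteration.* Suppose that $\mathbf x=\mathbf x^{(n)}\in\Omega$. Put $\mathbf s=\mathbf x^{(n+1)}-\mathbf x$ and $\mathbf z_j=\mathbf x^{(n,j)}$. For small $\delta$,

$$\|\mathbf s\|\le\sqrt{\Delta_n/\lambda}\le1\le\|\mathbf x\|.$$

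By (2.2),

$$\langle\nabla f(\mathbf x),V_j\rangle=-\lambda\langle\mathbf s,V_j\rangle+\langle F(\mathbf x)-F(\mathbf z_j),F'(\mathbf x)V_j\rangle+\langle F(\mathbf z_j),(F'(\mathbf x)-F'(\mathbf z_j))V_j\rangle .$$

The second term is at most $C\sqrt{\Delta_n}$ by (2.3) and (5.5). Since $F'$ is quadratic, the third is at most $C\|F(\mathbf x)\|\,\|\mathbf x\|^2\|\mathbf s\|\le C\sqrt{\Delta_n}$. Summing over $j$ and using (5.4), we get, for small $\delta$,

$$\nu f(\mathbf x)\le(2\sqrt\lambda\,\|\mathbf x\|+C)\sqrt{\Delta_n}\le3\|\mathbf x\|\sqrt{\lambda\Delta_n}.$$

Multiply this by $\|\mathbf s\|\le\sqrt{\Delta_n/\lambda}$. With $\omega=\nu/3>6$ and $h=\|\mathbf s\|/\|\mathbf x\|$, the result is $\Delta_n\ge\omega hf(\mathbf x)$. Consequently

$$f(\mathbf x^{(n+1)})\le\exp(-\omega h)f(\mathbf x),\qquad\|\mathbf x^{(n+1)}\|\le\exp(h)\|\mathbf x\| .$$

So neither $f\|\mathbf x\|^6$ nor $f\|\mathbf x\|^\omega$ increases. Moreover, $M$ changes by at most $C\|\mathbf x\|^2\|\mathbf s\|\le C/\|\mathbf x\|=o(1)$. Since $M(\mathbf x)-\bar M=o(1)$, we conclude that $\mathbf x^{(n+1)}\in\Omega$ when $\delta$ is small.

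Fix such a $\delta$ and start in $\Omega$. The sequence cannot converge, because by (2.2) its limit would be a critical point in $\Omega$. It satisfies $f(\mathbf x^{(n)})\le C_2\|\mathbf x^{(n)}\|^{-\omega}$, where $C_2$ depends on the starting point.

Suppose that $\|\mathbf x^{(n)}\|=2\rho$ with $\rho>\|\mathbf x^{(0)}\|+2$. Let $l$ be the first index with $\|\mathbf x^{(l)}\|\ge\rho$. Then $\|\mathbf x^{(l)}\|\le\rho+1$, and

$$\rho-1\le\|\mathbf x^{(n)}-\mathbf x^{(l)}\|\le\sqrt{nf(\mathbf x^{(l)})/\lambda}\le\sqrt{C_2n\rho^{-\omega}/\lambda}.$$

Thus $\|\mathbf x^{(n)}\|=O(n^{1/(\omega+2)})$, and $\sigma(\mathbf x^{(n)})\le\|\mathbf x^{(n)}\|^3=O(n^{9/\nu})$. This proves (i).

*Step 6: removing the projection.* Consider (1.1) with the same $\mathcal T$ and with $r=|G|$. Lift $(\mathbf a,\mathbf b,\mathbf c)$ to the factor matrices with columns

$$r^{-1/3}g\mathbf a,\qquad r^{-1/3}g\mathbf b,\qquad r^{-1/3}g\mathbf c\qquad(g\in G).$$

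Their rank-one terms sum to $P(\mathbf a\circ\mathbf b\circ\mathbf c)$, so the two objective functions agree.

At a lifted point, each RALS subproblem is invariant under the maps $(\mathbf a_g)_g\mapsto(\gamma\mathbf a_{\gamma^{-1}g})_g$, $\gamma\in G$, acting on its block. Its unique minimizer is fixed by these maps, and is therefore again a lift. Lifting multiplies squared distances by $r^{1/3}$. Hence RALS for (1.1) with parameter $\lambda$ is the lift of the rank-one iteration with parameter $r^{1/3}\lambda$. Lifting divides $\sigma$ by $r$, and $G$ and $\mathcal T$ do not depend on the parameter. So (ii) follows from (i). $\square$

## 6. Conclusions and future outlook

For tensors of order three and four, RALS converges to a critical point unless it produces rank-one terms of polynomially growing size. Scaling alone never prevents convergence. For third-order problems with linear measurements, the best exponent valid for all problems with at most $N$ unknowns lies between two exponentially decaying functions of $N$.

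Several questions remain. For (1.1) we have shown that the best exponent tends to zero with the size, but not how fast. We do not know whether the approximating tensors always converge in case (ii) of Theorem 4.5. We also do not know whether bounded rank-one terms imply convergence for orders $d\ge7$.

## Appendix A. Higher orders and nonnegative factors

For orders five and six, the estimates of Section 3 still exclude divergence through scaling alone. They also apply to *nonnegative RALS*, in which $\mathbf x^{(0)}\ge0$ and each subproblem is solved over nonnegative matrices.

**Theorem A.1.** *Let $3\le d\le6$, and let all $\lambda_n$ lie in a compact subset of $(0,\infty)$. If $\sup_n\hat\sigma_n<\infty$, then the RALS sequence has finite length and converges to a critical point. The same holds for nonnegative RALS, with a Karush–Kuhn–Tucker point as limit. For nonnegative RALS with $P=\mathrm{id}$, the assumption on $\hat\sigma_n$ always holds.*

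*Proof.* Fix a bound $w$ for all $\hat\sigma_n$, $\lambda_n$ and $1/\lambda_n$, and absorb it into the constants. For $n_0\le l\le n$, put $\Lambda=\max\{2w,\max_{l\le k\le n}\|\mathbf x^{(k)}\|_{\max}\}$. Since $\kappa\le2$, (4.1) and Lemma 4.3 give

$$\sum_{k=l}^n\sqrt{\Delta_k}\le C\Lambda^2e_{l-1}^{1/Q}. \tag{A.1}$$

By (3.3) and (3.4),

$$\Lambda^2\le4w^2+\operatorname{imb}(\mathbf x^{(l)})+C_3\Lambda^2e_{l-1}^{1/Q},$$

where $C_3$ is independent of $l$ and $n$. Choose $l$ with $C_3e_{l-1}^{1/Q}\le\frac12$. Then $\Lambda$ is bounded independently of $n$. Now (A.1) and (2.3) give finite length, and (2.2) shows that the limit is critical.

In the nonnegative case, the right-hand side of (2.2) becomes a vector $\mathbf g_{js}^{(n)}\ge0$ orthogonal to $\mathbf a_{js}^{(n+1)}$. The right-hand side of (2.3) gains the nonnegative terms $\langle\mathbf g_{js}^{(n)},\mathbf a_{js}^{(n)}\rangle$, so each of them is at most $\Delta_n$. Equation (3.6) gains a term of size at most $2\Delta_n/\lambda_n$, and (3.4) remains valid.

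The proof of Lemma 3.1 now gives a bounded point $\mathbf y\ge0$ with

$$\nabla f(\mathbf y)=\hat{\mathbf g}+\mathbf h,\qquad\|\mathbf h\|\le C\Lambda^\kappa\sqrt{E_n}.$$

Here each column $\hat{\mathbf g}_{js}$ is zero, or is $\rho_j/\mu$ times $\mathbf g^{(n)}_{js}$ or $\mathbf g^{(n-1)}_{js}$. Hence $\hat{\mathbf g}\ge0$ and $\langle\hat{\mathbf g},\mathbf y\rangle\le E_n$. Since $\mathbf y$ and $\nabla f(\mathbf y)$ are bounded, the sum $Z=\sum_{i=1}^Ny_i(\partial_if(\mathbf y))^2$ satisfies

$$Z\le CE_n+C\sqrt Z\,\|\mathbf h\|,$$

and so $\sqrt Z\le C\Lambda^\kappa\sqrt{E_n}$.

The polynomial $f(v_1^2,\dots,v_N^2)$ has a gradient of norm $2\sqrt Z$ at $v_i=\sqrt{y_i}$. Proposition 4.2 with $m=4d$ therefore gives (4.1), with a larger $Q$ and a suitable $n_0$. The first part of the proof now yields finite length. Passing to the limit in the optimality conditions gives the Karush–Kuhn–Tucker conditions.

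Finally, nonnegative terms satisfy $\|\mathcal U_s\|\le\|\sum_{s'}\mathcal U_{s'}\|$. For $P=\mathrm{id}$ this gives $\hat\sigma_n\le\|\mathcal T\|+\sqrt{2f(\mathbf x^{(0)})}$. $\square$
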